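# On optimal termination of meta-programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-interpreter can terminate on queries for which the interpreted program loops. We determine how far such improvement can go when the interpreted programs are definite and their atoms are handled by unification alone, as in the usual non-ground representation.

Call a program and a query *locally bounded* if, for some $k$, only finitely many candidate proof trees have all their fragments of depth $k$ unifiable. We construct one definite meta-interpreter that returns the computed answers of SLD-resolution and terminates exactly in the locally bounded cases. It uses a clause encoding that records clause numbers and predicate structure. No meta-interpreter of this kind that is sound and complete whenever it terminates can terminate in any other case, even if it uses cut and negation as failure. Local boundedness lies strictly between termination under some selection rule and having finitely many refutations.

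If the identity test `==` is also allowed, there is no optimum: every such meta-interpreter can be strictly improved.

## 1 Introduction

One reason for writing a meta-interpreter is to change the control of a logic program while keeping its logic (Kowalski 1979). Goals can be reordered or interleaved, the search can look ahead, and proofs can be assembled from the facts upwards. These changes affect termination.

Pedreschi and Ruggieri (1997) showed that the "vanilla" meta-interpreter does not destroy termination. Serebrenik and De Schreye (2005) proved the converse and gave conditions for termination preservation by a larger syntactic class. They also exhibited a sound and complete meta-interpreter that *improves* termination, by looking ahead for undefined predicates. They regarded the study of general meta-interpreters as extremely difficult.

Their example raises a question about all meta-interpreters at once. How much termination can meta-interpretation gain, and does one meta-interpreter gain all of it?

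For selection rules the answer is known. If some selection rule gives a finite SLD-tree, then every fair rule does (Ruggieri 2001), and the program and query are said to *∃-terminate*. The next class in the hierarchy of Pedreschi, Ruggieri and Smaus (2002) is *bounded nondeterminism*, which means having finitely many refutations. Neither class answers our question, as two examples will show.

**Example 1.** Consider the query `anc(a,W)` and the program

```
anc(X,Z) ← anc(X,Y), anc(Y,Z).
anc(a,b).
anc(b,c).
```

Every SLD-tree is infinite, since the first clause applies to every `anc` atom. Still, a meta-interpreter can find both answers and stop, after discovering that no atom has a proof tree of height three. □

**Example 2.** Consider the query `as([a],[])` and the left-recursive grammar

```
as(X,Z) ← as(X,[a|Z]).
as(X,X).
```

There is exactly one refutation. We shall see that no sound and complete meta-interpreter that handles atoms by unification alone terminates on this query. □

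We answer the question for definite interpreted programs and atomic queries. The meta-interpreters considered do not mention the interpreted predicates and must be correct for all interpreted programs. They may use the clause numbers and the predicate structure of the program.

1. One definite meta-interpreter $M^*$ reproduces the computed answers of SLD-resolution, with their multiplicities. It terminates exactly on the locally bounded programs and queries (Theorem 1).
2. Every meta-interpreter that is sound and complete on its terminating runs terminates only in locally bounded cases (Theorem 3). This holds in the presence of cut, negation as failure and if-then-else. It also holds for any other procedure, computable or not, whose control sees the arguments of atoms only through the success or failure of unification.
3. If `==` is added to the meta-language, every meta-interpreter that is sound and complete on its terminating runs can be strictly improved (Theorem 4).

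The main step is Theorem 2. It constructs a second program that bounded unification experiments cannot distinguish from the given one, but in which locally unifiable proof trees become actual proofs.

Sections 2 and 3 fix the notions. Section 4 presents $M^*$, Section 5 proves its optimality, and Section 6 treats the identity test. Related work is discussed in Section 7. Two technical proofs are given in the appendices.

## 2 Preliminaries

Our terminology is that of Apt (1997). Unification includes the occur check, and an LD-tree is an SLD-tree for the leftmost selection rule. A *correct answer* for $(P,Q)$ is an instance of $Q$ whose universal closure follows from $P$.

An *interpreted program* $P$ is a non-empty sequence of definite clauses $c_1,\dots,c_m$, where
$$c_i \;=\; A_{i0}\leftarrow A_{i1},\dots,A_{in_i}.$$
An atomic query $Q$ is treated as a headless clause $c_0$, with $n_0=1$ and $A_{01}=Q$. A pair $(i,j)$ for which $A_{ij}$ exists is a *slot*.

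Interpreted predicates come from a reserved set, which has infinitely many symbols of each arity. Reserved symbols occur neither inside arguments of interpreted atoms nor in meta-interpreters.

We need to describe an arbitrary unification experiment on copies of the clauses.

**Definition 1.** A *pattern* $F$ has finitely many *nodes*, each labelled by a number in $\{0,\dots,m\}$. A node $v$ with label $i$ has a *port* $(v,j)$ for each slot $(i,j)$. The ports of $F$ are partitioned into *places*, and $[v,j]$ denotes the place of $(v,j)$.

Give each node with label $i$ a fresh copy of $c_i$, and equate the atoms whose ports lie in the same place. The pattern is *solvable* for $(P,Q)$ if these equations have a unifier.

**Definition 2.** A *skeleton* is a finite labelled ordered tree in which the root, and no other node, has label $0$, and a node with label $i$ has $n_i$ children. It is viewed as a pattern: the port $(v,j)$, for $j\ge1$, forms a place with the head port of the $j$-th child of $v$. For a solvable skeleton $t$, $\mathrm{ans}(t)$ is the instance of $Q$ under an mgu of $t$.

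The *height* of a tree is the number of nodes on a longest branch.

We use two standard facts (Deransart and Małuszyński 1993; Apt 1997). First, the refutations in any SLD-tree for $(P,Q)$ correspond one-to-one to the solvable skeletons, and the refutation corresponding to $t$ computes $\mathrm{ans}(t)$, up to renaming. Second, every correct answer is an instance of some $\mathrm{ans}(t)$.

## 3 Basic definitions

We first specify the meta-interpreters, then isolate the property that limits their power, and finally define local boundedness.

**Definition 3.** The *outline* $o(P)$ is a ground term listing the clauses of $P$, with arguments erased and predicates replaced by numbers in order of first occurrence. The *clause encoding* $ce(P)$ consists of the facts
$$\mathit{clause}(A_{i0},\,B_i,\,i,\,o(P)),\qquad 1\le i\le m.$$
Here $B_i$ is `true`, a single atom, or a right-nested comma term of atoms, and $i$ is written $s^i(0)$.

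The usual predicate `clause/2` is a projection of this one. Our negative results therefore apply to it too.

**Definition 4.** A *Prolog meta-interpreter* $M$ is a finite program that defines `solve/1` in terms of `clause/4`. Besides definite clauses it may use cut, negation as failure and if-then-else, the last two applied to explicitly written goals. It uses no other built-ins. It *terminates on* $(P,Q)$ if Prolog's search for all solutions of `solve(Q)` in $M\cup ce(P)$ is finite.

For definite $M$ this means that the LD-tree is finite. Additional arguments of `solve` that share no variables with $Q$ can be supplied by an extra top clause.

**Definition 5.** An *evaluator* assigns to each pair $(P,Q)$ either non-termination or a finite list of instances of $Q$, called its *answers*. It is *reliable* if, whenever it terminates, its answers are correct and every $\mathrm{ans}(t)$ is an instance of one of them.

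Every Prolog meta-interpreter defines an evaluator, which is reliable if the meta-interpreter is sound and complete. Evaluators are not required to be computable.

**Definition 6.** Two pairs are *$k$-equivalent* if their programs have the same outline and the same patterns with at most $k$ nodes are solvable for both.

An evaluator is *opaque* if, whenever it terminates on $(P,Q)$ with $N$ answers, there is a $k$ such that it terminates with $N$ answers on every pair $k$-equivalent to $(P,Q)$.

Thus a procedure is opaque if its control depends only on the outline and on adaptively chosen solvability tests.

**Lemma 1.** *Every Prolog meta-interpreter is opaque.*

The proof is in Appendix A.

**Definition 7.** The only *$0$-block* is the symbol `open`. For $k\ge1$, a *$k$-block* is a tree $i(B_1,\dots,B_{n_i})$, where $0\le i\le m$ and the $B_j$ are $(k-1)$-blocks without the label $0$. It is a *root block* if $i=0$.

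The $k$-block *at* a node of a skeleton is obtained from the subtree at that node by keeping $k$ levels and replacing the subtrees below them by `open`. A block is viewed as a pattern in the same way as a skeleton. Its `open` leaves are not nodes, and ports leading out of the block form singleton places.

Let $\mathrm{Bl}_k(t)$ be the set of $k$-blocks at the nodes of $t$.

- A skeleton $t$ is *$k$-consistent* if all members of $\mathrm{Bl}_k(t)$ are solvable.
- $(P,Q)$ is *$k$-bounded* if only finitely many skeletons are $k$-consistent.
- $(P,Q)$ is *locally bounded* if it is $k$-bounded for some $k\ge1$.

A solvable skeleton is $k$-consistent for all $k$, and $(k+1)$-consistency implies $k$-consistency. We shall often use the fact that a connected set of at most $k$ nodes lies within the $k$-block at its topmost node.

**Proposition 1.** *∃-termination implies local boundedness, and local boundedness implies bounded nondeterminism. Both implications are strict.*

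*Proof.* Suppose that all derivations in some SLD-tree have at most $d$ steps, and let $t$ be $(d+2)$-consistent. Descend in the SLD-tree, always resolving the selected atom with the clause prescribed by $t$. For each of the first $d+1$ steps, the nodes used so far lie in the root $(d+2)$-block of $t$, so the step succeeds. Hence $t$ is exhausted within $d$ steps and has at most $d+1$ nodes. There are finitely many such skeletons.

The second implication holds because solvable skeletons are $k$-consistent.

In Example 1, the only solvable complete subtrees of height at most two are the two facts and the proof of `anc(a,c)`. No complete subtree of height three is solvable. A skeleton of height at least four has such a subtree as a 3-block. So this pair is 3-bounded, although it does not ∃-terminate.

In Example 2, let $t_n$ use the first clause $n$ times and then the fact. It is solvable only for $n=1$. For $n\ge k$, however, no $k$-block of $t_n$ contains both the query and the fact, and all its $k$-blocks are solvable. So this pair has bounded nondeterminism but is not locally bounded. ∎

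## 4 Termination of the meta-interpreter $M^*$

A definite program cannot react to the failure of a unification. It can only continue when a unification succeeds. We therefore let $M^*$ advance from depth $k$ to depth $k+1$ only after it has found positive evidence that the pair is not $k$-bounded.

Fix an outline. Let $h_0=0$, and for $k\ge1$ let $h_k$ be $k$ plus the number of $k$-blocks. This sequence is strictly increasing. For a set $S$ of $k$-blocks put
$$L(S)=\{t : t \text{ is a skeleton and } \mathrm{Bl}_k(t)\subseteq S\}.$$

**Lemma 2.** *Given the outline, $k$ and $S$, it is decidable whether $L(S)$ is infinite. If $t$ has height greater than $h_k$, then $L(\mathrm{Bl}_k(t))$ is infinite.*

*Proof.* Form a regular tree grammar with the members of $S$ as nonterminals and the root blocks as start symbols. It has a production $B\to i(B_1,\dots,B_{n_i})$ whenever the $B_j$ are non-root members of $S$ and cutting the right-hand side to $k$ levels gives $B$.

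By induction from the leaves, the nonterminal that generates a subtree is the $k$-block of that subtree. So the grammar generates $L(S)$. Finiteness is decidable for regular tree grammars (Comon et al. 2007). A branch with more than $h_k$ nodes repeats a nonterminal and can be pumped. ∎

A *history* is a sequence $H=(S_1,\dots,S_{k-1})$ in which $S_j$ is a set of $j$-blocks. It is stored as a list in reverse order. A history and an outline determine two finite lists without repetitions.

- $\mathit{due}$ lists the skeletons $t$ such that $h_{k-1}<\mathrm{height}(t)\le h_k$ and $\mathrm{Bl}_j(t)=S_j$ for all $j<k$.
- $\mathit{pumps}$ lists the sets $S$ of $k$-blocks that contain exactly one root block and have $L(S)$ infinite. Each set is written as a list with its root block first.

By Lemma 2, both are total computable functions of ground terms. Simulating a deterministic machine by Horn clauses (Tärnlund 1977) gives definite programs `due(H,O,List)` and `pumps(H,O,List)` for them. A call with ground inputs and a fresh output variable has a finite LD-tree with exactly one refutation. These two programs never call `clause`.

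We write a non-root node as `node(I,Children)`, and represent a skeleton or a root block by the part below its root. The meta-interpreter $M^*$ consists of the two programs above, the usual `member`, and the following clauses.

```
solve(Q) ← clause(_,_,s(0),O), stage([],O,Q).

stage(H,O,Q) ← due(H,O,Ts), member(T,Ts), fit(T,Q).
stage(H,O,Q) ← pumps(H,O,Ss), member([R|Bs],Ss),
               fit(R,Q), fit_all(Bs), stage([[R|Bs]|H],O,Q).

fit(open,A).
fit(node(I,Ts),A) ← clause(A,B,I,_), fit_body(Ts,B).

fit_body([],true).
fit_body([T],A) ← fit(T,A).
fit_body([T,U|Ts],(A,B)) ← fit(T,A), fit_body([U|Ts],B).

fit_all([]).
fit_all([T|Ts]) ← fit(T,_), fit_all(Ts).
```

**Theorem 1.** *Let $P$ be a definite program and $Q$ an atomic query.*

1. *The LD-refutations of `solve(Q)` in $M^*\cup ce(P)$ correspond one-to-one to the solvable skeletons. The one corresponding to $t$ computes $\mathrm{ans}(t)$, up to renaming. In particular, $M^*$ is sound and complete.*
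2. *$M^*$ terminates on $(P,Q)$ if and only if $(P,Q)$ is locally bounded.*

*Proof.* For ground `T`, the call `fit(T,A)` terminates and has at most one refutation. It imposes the equations of the tree `T` on fresh clause copies and equates the top head with `A`.

Call an invocation of `stage` with a history of length $k-1$ *stage $k$*. Each stage creates finitely many nodes of the LD-tree before the next stages begin.

(1) Let $t$ be solvable, and choose $k$ with $h_{k-1}<\mathrm{height}(t)\le h_k$. By Lemma 2, $\mathrm{Bl}_j(t)$ belongs to the list $\mathit{pumps}$ of stage $j$ for every $j<k$. Consider the branch that chooses these sets and then chooses $t$ at stage $k$.

This branch imposes the equations of $t$ together with those of further copies of blocks of $t$. Any unifier of $t$ extends to these copies: give each clause copy the values of the node that it copies. So the branch succeeds and admits exactly the same instances of $Q$ as $t$ does. Its answer is therefore a variant of $\mathrm{ans}(t)$.

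Conversely, every refutation ends by fitting a skeleton $t$ from a list $\mathit{due}$. Then $t$ is solvable, and it determines both the last stage and the history. So the refutation is the one just described.

(2) A branch that reaches stage $k+1$ has fitted all blocks of a set $S$ of $k$-blocks with $L(S)$ infinite. All members of $L(S)$ are then $k$-consistent. Hence, if $(P,Q)$ is $k$-bounded, no branch reaches stage $k+1$ and the LD-tree is finite.

Suppose instead that $(P,Q)$ is not locally bounded. For any $k$, take a $k$-consistent skeleton $t$ of height greater than $h_k$. By Lemma 2, the sets $\mathrm{Bl}_1(t),\dots,\mathrm{Bl}_k(t)$ can be chosen at the first $k$ stages. Their non-root blocks are solvable and are fitted independently. Their root blocks are initial parts of the solvable root $k$-block, so they can be fitted simultaneously to $Q$. Thus stage $k+1$ is reached for every $k$, and the LD-tree is infinite. ∎

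## 5 Optimality of $M^*$

The meta-interpreter $M^*$ inspects only tree-shaped patterns. A competitor may also inspect cyclic ones, and may react to failure as well as to success. We show that this gains nothing. A small case illustrates the idea.

**Example 3.** Let $P$ consist of $p(X)\leftarrow p(X)$ and $p(b)$, and let $Q=p(a)$. There is no refutation. Given $k$, put $n=2k+1$ and consider the query $p'(a,\dots,a)$ with the program
$$p'(X_1,\dots,X_n)\leftarrow p'(X_2,\dots,X_n,Y).\qquad p'(b,\dots,b).$$
This pair has a refutation, in which the first clause is applied $n$ times.

Yet the two pairs are $k$-equivalent. For both, a pattern with at most $k$ nodes is unsolvable exactly when copies of the first clause connect a copy of the query to a copy of the fact. Indeed, such a connection shifts argument positions by at most $k$, so the middle $a$ meets a $b$. Hence no reliable opaque evaluator terminates on $(P,Q)$. □

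In general we must preserve the outcome of all small experiments, including failures of the occur check, without adding a clause. We do so by giving each failure its own argument positions.

### 5.1 Reproducing one failure

Positions in atoms are words over the positive integers. Fix $(P,Q)$ and a pattern $F$. Let $\approx$ be the least equivalence on pairs (place, word) such that
$$([v,j],\beta\gamma)\approx([v,j'],\beta'\gamma)$$
for every word $\gamma$, whenever $v$ has label $i$ and the same variable occurs at position $\beta$ of $A_{ij}$ and at position $\beta'$ of $A_{ij'}$. We call such a basic equivalence a *step* in $v$. Appending a common suffix preserves $\approx$.

A pair $([v,j],\alpha)$, where $v$ has label $i$, *shows* $f$ if $A_{ij}$ has the predicate or function symbol $f$ at position $\alpha$. Symbols of different arities count as different.

**Lemma 3.** *A pattern is unsolvable if and only if it has*

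- *a* clash*: two equivalent pairs that show different symbols; or*
- *a* cycle*: an equivalence $(x,\alpha)\approx(x,\alpha\delta)$ with $\delta$ non-empty.*

This is a path form of the classical criterion for unifiability (Paterson and Wegman 1978; Choppella and Haynes 2003). Appendix B gives a proof.

**Definition 8.** A *gadget* $G$ consists of a finite set of *registers* and, for each $i\in\{0,\dots,m\}$, a finite set $E_i$ of equations. The variables of $E_i$ are $X_{j,\rho}$, where $(i,j)$ is a slot and $\rho$ is a register.

For a pattern $F$, the system $G(F)$ has a variable $\langle x,\rho\rangle$ for each place $x$ and register $\rho$. For each node $v$ with label $i$, it contains the equations of $E_i$ with $X_{j,\rho}$ replaced by $\langle[v,j],\rho\rangle$.

**Lemma 4.** *Let $F_0$ be unsolvable for $(P,Q)$. There are a gadget $G$ and a number $K$ such that*

1. *$G(F_0)$ is unsolvable;*
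2. *$G(F)$ is solvable for every pattern $F$ that is solvable for $(P,Q)$;*
3. *$G(t)$ is solvable for every skeleton $t$ that is $K$-consistent for $(P,Q)$.*

*Proof.* By Lemma 3 there is a chain of steps
$$(x_0,\alpha_0)\approx(x_1,\alpha_1)\approx\dots\approx(x_r,\alpha_r)$$
that witnesses a clash or a cycle in $F_0$. Let step $e$ be made in a node with label $i_e$, from its port $j_e$ to its port $j'_e$. Put $K=r+2$.

*Clash case.* The registers are $0,\dots,r$. For $1\le e\le r$, put
$$X_{j_e,\,e-1}=X_{j'_e,\,e}\quad\text{into } E_{i_e}.$$
Let $(i,j)$ and $(i',j')$ be the slots of ports in $x_0$ and $x_r$ that show the two different symbols. Put $X_{j,0}=a$ into $E_i$ and $X_{j',r}=b$ into $E_{i'}$, where $a$ and $b$ are distinct constants.

*Cycle case.* Here $r\ge1$, $x_r=x_0$ and $\alpha_r=\alpha_0\delta$. The registers are $0,\dots,r-1$. Steps $e<r$ give the same equations as above. For the last step, put
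$$X_{j_r,\,r-1}=s(X_{j'_r,\,0})\quad\text{into } E_{i_r}.$$

Following the chain shows that $G(F_0)$ implies $a=b$ in the first case and $\langle x_0,0\rangle=s(\langle x_0,0\rangle)$ in the second. This proves (1).

For any pattern $F$, let $\Gamma(F)$ be the graph whose vertices are the variables of $G(F)$. Each equation that comes from a step $e$ gives an edge, directed from its left variable to its right variable. Edges for equations containing $s$ have weight $1$, and the others have weight $0$. Walks may traverse an edge backwards, with its weight negated.

In the clash case, $G(F)$ is unsolvable exactly when a walk joins a variable equated to $a$ to one equated to $b$. In the cycle case, it is unsolvable exactly when some closed walk has non-zero weight. If there is no such walk, suitable terms $s^n(a)$ solve the system.

*Proof of (2).* A step available in one node with label $i_e$ is available in all such nodes. So an edge for step $e$ from a variable at place $x$ to a variable at place $y$ gives, in $F$,
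$$(x,\alpha_{e-1}\gamma)\approx(y,\alpha_e\gamma)\quad\text{for every word }\gamma. \tag{$*$}$$

In the clash case, associate $\langle x,e\rangle$ with $(x,\alpha_e)$. By $(*)$, a walk from an $a$-variable to a $b$-variable yields a clash in $F$.

In the cycle case, take a closed walk with $\ell$ edges and weight $w\ne0$. When the walk visits $\langle x,e\rangle$ with accumulated weight $d$, associate this visit with $(x,\alpha_e\delta^{\ell+d})$. The exponent is non-negative. By $(*)$ and $\alpha_r=\alpha_0\delta$, successive pairs are equivalent. At the starting vertex we obtain
$$(x,\alpha_e\delta^{\ell})\approx(x,\alpha_e\delta^{\ell+w}),$$
which is a cycle in $F$.

In both cases, unsolvability of $G(F)$ implies unsolvability of $F$, by Lemma 3.

*Proof of (3).* A place of a skeleton consists of one body port and one head port. It therefore contains at most one port of any given slot. It follows that each vertex of $\Gamma(t)$ has at most one outgoing and at most one incoming edge. So the components of $\Gamma(t)$ are directed paths and directed cycles.

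Suppose that $G(t)$ is unsolvable. We show that at most $r+2$ nodes of $t$, forming a connected set, already make it so.

In the clash case, a component contains an $a$-variable, in register $0$, and a $b$-variable, in register $r$. The register increases by one along each edge, so the path between them has exactly $r$ edges. At most $r+2$ nodes supply these edges and the two constants. Consecutive ones have ports in a common place, so they form a connected set.

In the cycle case, $\Gamma(t)$ has a directed cycle, whose length is $nr$ for some $n\ge1$. We claim that $n=1$.

Let $T$ be the tree whose vertices are the nodes and the places of $t$. Each port gives an edge of $T$, directed from its place to its node and labelled by its slot. A walk in $T$ spells an element of the free group on the slots. No vertex meets two edges with the same label, so a cancellation in the word is exactly an immediate reversal of the walk. As $T$ is a tree, a walk is closed if and only if it spells the identity.

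Starting from register $0$, our directed cycle gives a closed walk in $T$ that spells $\omega^n$, where
$$\omega=\prod_{e=1}^{r}(i_e,j_e)\,(i_e,j'_e)^{-1}.$$
Free groups are torsion-free, so $\omega=1$. The first $r$ edges of the directed cycle therefore already return to the starting place and register. Hence $n=1$, and the cycle is supplied by a connected set of at most $r$ nodes.

In either case the connected set lies within a $K$-block $B$ of $t$, and $G(B)$ is unsolvable. By (2), $B$ is unsolvable for $(P,Q)$. So $t$ is not $K$-consistent. ∎

### 5.2 Indistinguishable programs

We now combine the gadgets into a program. We also make different skeletons yield essentially different answers, so that an evaluator cannot cover two of them with one answer.

**Theorem 2.** *For every $(P,Q)$ and $k$ there is a $K$ with the following property. If $t_1,\dots,t_N$ are distinct skeletons that are $K$-consistent for $(P,Q)$, then there is a pair $(P',Q')$ such that*

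1. *$(P',Q')$ is $k$-equivalent to $(P,Q)$;*
2. *each $t_\ell$ is solvable for $(P',Q')$, say with answer $\mathrm{ans}'(t_\ell)$;*
3. *no correct answer for $(P',Q')$ has both $\mathrm{ans}'(t_\ell)$ and $\mathrm{ans}'(t_{\ell'})$ as instances, for $\ell\neq\ell'$.*

*If $P$ and $Q$ are function-free, then $P'$ and $Q'$ can be chosen function-free.*

*Proof.* Up to isomorphism there are finitely many patterns with at most $k$ nodes. Apply Lemma 4 to each unsolvable one, and let $K\ge2$ bound all the resulting numbers.

*Markers.* For each $t_\ell$ we define one more gadget. Its registers are the non-root nodes of $t_\ell$, and its set $E_0$ is empty. For $i\ge1$ and a register $u$, the set $E_i$ contains:

- the equations $X_{0,u}=X_{j,u_j}$ for $1\le j\le n_i$, if $u$ has label $i$ and children $u_1,\dots,u_{n_i}$;
- the equation $X_{0,u}=a$, if $u$ has a different label.

On every pattern this gadget is solvable, by assigning $a$ to all variables.

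Let $u^\ell$ be the child of the root of $t_\ell$. Let $t$ be any skeleton, and let $x^*$ be the place of its query port. We claim:
$$\text{the marker forces } \langle x^*,u^\ell\rangle=a \text{ on } t \iff t\ne t_\ell. \tag{$**$}$$

To see this, give each place of $t$ the tree address of the node whose head port it contains. An equation between two variables joins $\langle x,u\rangle$ to the variable for the $j$-th children of both $x$ and $u$. So $\langle x^*,u^\ell\rangle$ is connected only to variables $\langle x,u\rangle$ in which $x$ and $u$ have the same address.

If $t=t_\ell$, the labels agree at all these addresses, and none of these variables is equated to $a$. If $t\ne t_\ell$, take a shortest address at which the labels differ. The equations along the path to it connect $\langle x^*,u^\ell\rangle$ to $a$. This proves $(**)$.

*The program.* Let $G$ be the union of all the gadgets, taken with disjoint registers. On any pattern, $G$ is solvable exactly when each of its parts is. Each set $E_i$ of $G$ is solvable, by Lemma 4(2) applied to a single node with singleton places.

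For each predicate $p$ of $(P,Q)$, choose a new predicate $p'$ with one argument for each register. In $c_i$, replace each atom $A_{ij}$, with predicate $p$, by $p'((X_{j,\rho})_\rho)$. Then apply an mgu of $E_i$ to the whole clause. For $i\ge1$ this gives the clauses of $P'$, and for $i=0$ it gives $Q'$.

The outline is unchanged. A pattern $F$ is solvable for $(P',Q')$ exactly when the predicates agree within each place and $G(F)$ is solvable.

(1) A pattern that is solvable for $(P,Q)$ has agreeing predicates, and is solvable for $(P',Q')$ by Lemma 4(2). An unsolvable pattern with at most $k$ nodes remains unsolvable because of its own gadget.

(2) Predicates agree in $t_\ell$ because $K\ge2$. The system $G(t_\ell)$ is solvable by Lemma 4(3).

(3) Let $A$ be a correct answer for $(P',Q')$. It is an instance of $\mathrm{ans}'(t)$ for some solvable skeleton $t$. Suppose that $\mathrm{ans}'(t_\ell)$ is an instance of $A$. By $(**)$, the argument of $\mathrm{ans}'(t_\ell)$ in register $u^\ell$ is a variable. The same argument of $\mathrm{ans}'(t)$ is then not $a$, so $t=t_\ell$ by $(**)$. This holds for at most one $\ell$.

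Finally, if $(P,Q)$ is function-free, all variables occur at positions of length one. Steps then preserve the length of words, so there are no cycles, and the gadgets use only constants and variables. ∎

**Theorem 3.** *Let $\mathcal E$ be a reliable opaque evaluator that terminates on $(P,Q)$ with $N$ answers. Then, for some $K$, at most $N$ skeletons are $K$-consistent. In particular, $(P,Q)$ is locally bounded and has at most $N$ refutations.*

*If $(P,Q)$ is function-free, it suffices that $\mathcal E$ be reliable on function-free pairs.*

*Proof.* Take $k$ from Definition 6 and $K$ from Theorem 2. Suppose that $N+1$ distinct skeletons are $K$-consistent, and let $(P',Q')$ be the pair that Theorem 2 gives for them.

By opacity, $\mathcal E$ terminates on $(P',Q')$ with $N$ answers. By reliability, these answers are correct, and each of the $N+1$ atoms $\mathrm{ans}'(t_\ell)$ is an instance of one of them. So one correct answer covers two of these atoms, contradicting Theorem 2(3). ∎

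Lemma 1 and Theorems 1 and 3 together give the main result.

**Corollary 1.** *For a definite program $P$ and an atomic query $Q$, the following are equivalent:*

1. *$(P,Q)$ is locally bounded;*
2. *$M^*$ terminates on $(P,Q)$;*
3. *some reliable Prolog meta-interpreter terminates on $(P,Q)$;*
4. *some reliable opaque evaluator terminates on $(P,Q)$.*

*Moreover, no reliable opaque evaluator that terminates on $(P,Q)$ returns fewer answers than $M^*$.*

By Proposition 1, $M^*$ terminates whenever any selection rule does, including rules that inspect the arguments of atoms. It also terminates on Example 1. No reliable Prolog meta-interpreter terminates on Example 2.

The same method identifies the strongest form of finite failure available through unification. Here an evaluator may stop at its first answer.

**Corollary 2.** *$M^*$ finitely fails on $(P,Q)$ if and only if, for some $k$, no skeleton is $k$-consistent.*

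*Let $\mathcal E$ be an opaque evaluator that terminates without answers only on pairs having no refutation. If $\mathcal E$ terminates without answers on $(P,Q)$, then so does $M^*$.*

*Proof.* If no skeleton is $k$-consistent, $M^*$ finitely fails by Theorem 1.

If $\mathcal E$ terminates without answers on $(P,Q)$, take $k$ from Definition 6 and $K$ from Theorem 2. A $K$-consistent skeleton would give a $k$-equivalent pair that has a refutation and on which $\mathcal E$ terminates without answers. So there is no such skeleton. This proves the second statement. Taking $\mathcal E=M^*$ gives the remaining direction of the first. ∎

## 6 Extending the language of the meta-interpreters

Loop checking and tabling compare atoms for identity, variance or subsumption. We show that the identity test already destroys the optimum. Call a Prolog meta-interpreter *comparing* if it may also call `==`.

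**Theorem 4.** *For every reliable comparing meta-interpreter $M$ there is a reliable comparing meta-interpreter $M'$ that terminates on every pair on which $M$ terminates, and on at least one further pair.*

*Proof.* Let $Z$ be a two-counter machine with initial state $q_0$ and final state $q_f$. Write a transition from $q$ to $q'$ using one pair $(u_i,w_i)$ for each counter $i=1,2$. This pair is one of
$$(X_i,X_i),\qquad (X_i,s(X_i)),\qquad (s(X_i),X_i),\qquad (0,0).$$
The set of machines that do not halt from zero counters is not recursively enumerable (Minsky 1967).

Let $P_Z$ be the following program, with one clause of the fourth form for each transition:
$$
\begin{aligned}
&\mathit{nat}(0).\\
&\mathit{nat}(s(X))\leftarrow \mathit{nat}(X).\\
&\mathit{start}\leftarrow \mathit{nat}(0),\mathit{nat}(0),\mathit{nat}(0),\mathit{nat}(0),q_0(0,0).\\
&q(u_1,u_2)\leftarrow \mathit{nat}(u_1),\mathit{nat}(u_2),\mathit{nat}(w_1),\mathit{nat}(w_2),q'(w_1,w_2).\\
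&q_f(X,Y).
\end{aligned}
$$
We regard the third clause as a transition in which both pairs are $(0,0)$. If $Z$ halts, then $\mathit{start}$ has a refutation.

Say that $(P,Q)$ *imitates* $Z$ if $P$ has the outline of $P_Z$ and the following holds for every pattern $F$ with at most two nodes, at most one of which has label $0$:

- $F$ is solvable for $(P,Q)$ exactly when it is solvable for $(P_Z,\mathit{start})$;
- if $F$ is solvable, any two places that receive identical atoms under its mgu for $(P_Z,\mathit{start})$ also do so for $(P,Q)$.

For fixed $Z$, this is tested by a terminating goal `imitates(Q)` that binds no variables. The goal first checks the outline. It then builds each of the finitely many patterns by calls to `clause`. For an unsolvable pattern the calls are negated. For a solvable one they are followed by the required `==` tests and doubly negated.

*Claim. If $(P,Q)$ imitates $Z$ and has a solvable skeleton $t$, then $Z$ halts.*

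Every parent and child in $t$ form a pattern that is solvable for $(P_Z,\mathit{start})$. So the main branch of $t$ consists of the start clause, transitions with matching states, and the final fact. Each transition has four side branches. Each side branch consists of some number $n$ of copies of $c_2$ followed by $c_1$. Call $n$ its *value*.

Fix a unifier of $t$. Two such branches, or final segments of them, whose top atoms become identical have the same value. This follows by induction from two of the tests: the heads of $c_1$ and $c_2$ do not unify, and unifying the heads of two copies of $c_2$ makes their bodies identical.

Consider one counter in one transition. Let $n$ and $n'$ be the values below its old and new atoms, that is, the atoms in the slots of $\mathit{nat}(u_i)$ and $\mathit{nat}(w_i)$.

- For $(X_i,X_i)$, the two atoms are identical, so $n'=n$.
- For $(X_i,s(X_i))$, the new atom cannot be resolved with $c_1$. Resolving it with $c_2$ gives a body identical to the old atom. So $n'=n+1$.
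- For $(s(X_i),X_i)$, symmetrically, $n=n'+1$.
- For $(0,0)$, neither atom can be resolved with $c_2$, so $n=n'=0$.

Finally, linking two consecutive transitions makes the new atoms of the first identical to the old atoms of the second. The values along the main branch thus form a run from $(q_0,0,0)$ to $q_f$. This proves the claim.

The set of machines $Z$ for which $M$ terminates without answers on $(P_Z,\mathit{start})$ is recursively enumerable. By reliability it contains only non-halting machines. It must therefore omit some non-halting machine $Z$.

The pair $(P_Z,\mathit{start})$ imitates this $Z$, so by the claim it has no correct answer. Consequently $M$ does not terminate on it. Rename the predicate `solve` of $M$ to `old_solve`, and obtain $M'$ by adding `imitates` and

```
solve(Q) ← \+ imitates(Q), old_solve(Q).
```

On pairs that imitate $Z$, $M'$ finitely fails, and by the claim this is correct. On all other pairs it behaves as $M$. ∎

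The choice of $Z$ used only that $M$ is computable and reliable. So even a computable reliable evaluator with the ground representation of the program fails to terminate on some pair on which a reliable comparing meta-interpreter terminates.

## 7 Conclusion

For definite interpreted programs, the termination that can be obtained by controlling unification has an exact limit, local boundedness. One definite meta-interpreter attains it. Cut, negation and even non-computable control add nothing, whereas with an identity test no best meta-interpreter exists.

The closest earlier results concern narrower forms of control. Lassez and Maher (1984) showed that fair selection rules are optimal for finite failure, and Ruggieri (2001) showed the same for universal termination. Corollaries 1 and 2 establish optimality against all reliable opaque evaluators, for a strictly larger class of programs and queries. Pedreschi, Ruggieri and Smaus (2002) describe a transformation that makes programs with bounded nondeterminism terminate. It relies on a level mapping for the given program, so it does not provide a uniform interpreter.

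Bol, Apt and Klop (1991) proved that there is no sound and complete simple loop check, even for function-free programs. Their loop checks prune SLD-trees and may compare atoms, so neither their result nor Theorem 3 subsumes the other. Theorem 4 differs in that it rules out a best method among all reliable comparing meta-interpreters. Bruynooghe et al. (1999) prove failure by means of finite pre-interpretations. That method inspects the terms of the program and is outside the scope of our lower bound.

Several ingredients have earlier sources. Skeletons are taken from Deransart and Małuszyński (1993). Discarding proof steps by local unifiability tests goes back to connection graphs (Kowalski 1975). Regular approximations of clause-labelled computation trees were studied by Gallagher and Lafave (1996). The free group argument in Lemma 4 is the usual one for folded graphs (Stallings 1983). To our knowledge, the construction of Theorem 2, the characterisation that follows from it, and Theorem 4 are new.

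The optimality of $M^*$ concerns termination and the number of answers. It enumerates sets of blocks and is very inefficient. It also uses the clause numbers and the outline, and we have not shown that the same class can be reached with `clause/2` alone. Efficient implementations, and interpreted programs with negation, remain to be studied.

## References

Apt, K. R. 1997. *From Logic Programming to Prolog*. Prentice Hall.

Bol, R. N., Apt, K. R. and Klop, J. W. 1991. An analysis of loop checking mechanisms for logic programs. *Theoretical Computer Science* 86, 35–79.

Bruynooghe, M., Vandecasteele, H., de Waal, D. A. and Denecker, M. 1999. Detecting unsolvable queries for definite logic programs. *Journal of Functional and Logic Programming*. arXiv:cs/0003067.

Choppella, V. and Haynes, C. T. 2003. Source-tracking unification. In *Proc. CADE-19*. Springer.

Comon, H. et al. 2007. *Tree Automata Techniques and Applications*. Online book.

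Deransart, P. and Małuszyński, J. 1993. *A Grammatical View of Logic Programming*. MIT Press.

Gallagher, J. P. and Lafave, L. 1996. Regular approximation of computation paths in logic and functional languages. In *Partial Evaluation*, LNCS 1110. Springer.

Kowalski, R. 1975. A proof procedure using connection graphs. *Journal of the ACM* 22, 572–595.

Kowalski, R. 1979. Algorithm = logic + control. *Communications of the ACM* 22, 424–436.

Lassez, J.-L. and Maher, M. J. 1984. Closures and fairness in the semantics of programming logic. *Theoretical Computer Science* 29, 167–184.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice Hall.

Paterson, M. S. and Wegman, M. N. 1978. Linear unification. *Journal of Computer and System Sciences* 16, 158–167.

Pedreschi, D. and Ruggieri, S. 1997. Verification of meta-interpreters. *Journal of Logic and Computation* 7, 267–303.

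Pedreschi, D., Ruggieri, S. and Smaus, J.-G. 2002. Classes of terminating logic programs. *Theory and Practice of Logic Programming* 2, 369–418.

Ruggieri, S. 2001. ∃-universal termination of logic programs. *Theoretical Computer Science* 254, 273–296.

Serebrenik, A. and De Schreye, D. 2005. On termination of meta-programs. *Theory and Practice of Logic Programming* 5, 355–390. arXiv:cs/0110035.

Stallings, J. R. 1983. Topology of finite graphs. *Inventiones Mathematicae* 71, 551–565.

Ströder, T., Emmes, F., Schneider-Kamp, P., Giesl, J. and Fuhs, C. 2012. A linear operational semantics for termination and complexity analysis of ISO Prolog. In *Proc. LOPSTR 2011*, LNCS 7225. Springer.

Tärnlund, S.-Å. 1977. Horn clause computability. *BIT* 17, 215–226.

## Appendix A. Prolog meta-interpreters are opaque

*Proof of Lemma 1.* Negation and if-then-else can be expanded into auxiliary predicates with cut. We use the standard operational semantics in which a state is a list of goals with scope marks for cuts (Ströder et al. 2012).

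One kind of transition attempts to unify the first atom of the first goal with the head of a renamed clause. The other transitions list the clauses for a predicate, execute a cut, report a success, or discard a goal or a mark. They do not depend on the arguments of atoms.

We describe each goal by a pair $(G^\circ,F)$. Here $F$ is a solvable pattern, and $G^\circ$ is a goal without reserved symbols. It may contain ordinary meta-variables and a special variable $z_x$ for each place $x$ of $F$. The actual goal is obtained by replacing each $z_x$ by the atom at $x$ under an mgu of $F$. Ordinary meta-variables do not occur in these atoms.

Initially $F$ is a single node with label $0$, and $G^\circ$ is $\mathit{solve}(z_x)$ for its only place $x$.

Consider a unification step. A renamed clause of $M$ is its own description. For the $i$-th fact of $ce(P)$, add a node with label $i$ and singleton places to $F$, and describe the fact using the corresponding special variables. This description depends only on the outline.

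Now unify the descriptions of the atom and the head, treating special variables as variables. There are three cases.

- The descriptions do not unify. Then the actual unification fails.
- Their mgu binds a special variable to a non-variable term. Then the actual unification fails too, since that term does not start with a reserved symbol.
- Otherwise, the mgu can be chosen to map special variables to special variables. Merge the places that it identifies, obtaining a pattern $F'$. Ordinary meta-variables do not occur inside interpreted atoms, so the actual unification succeeds exactly when $F'$ is solvable. In that case the resolvent of the descriptions, together with $F'$, describes the actual resolvent.

By induction, the sequence of described states depends only on the outline and on the solvability of the patterns encountered. A terminating run encounters finitely many patterns. Let $k$ bound their numbers of nodes. On every $k$-equivalent pair the run passes through the same described states. It therefore terminates and reports the same number of successes. ∎

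## Appendix B. Clashes and cycles

*Proof of Lemma 3.* Suppose first that the pattern has a unifier, and let $U_x$ be the resulting atom at place $x$. Given a word $\alpha$, descend in $U_x$ along $\alpha$ as far as possible. Let $\mathrm{val}(x,\alpha)=(u,\gamma)$, where $u$ is the subterm reached and $\gamma$ is the unread part of $\alpha$.

Steps preserve $\mathrm{val}$, so it is constant on equivalence classes. If a pair shows $f$, its value is $(f(\dots),\varepsilon)$. Hence there is no clash. The integer $\mathrm{size}(u)-|\gamma|$ strictly decreases whenever a letter is appended to $\alpha$. Hence there is no cycle.

Conversely, suppose that there is neither a clash nor a cycle. For a class $C$ and a positive integer $j$, let $Cj$ be the class obtained by appending $j$ to the words of $C$. Fix a fresh variable $z$, and define
$$
u(C)=\begin{cases}
f(u(C1),\dots,u(Cn)) & \text{if a member of } C \text{ shows the $n$-ary symbol } f,\\
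z & \text{if no member of } C \text{ shows a symbol.}
\end{cases}
$$

The symbol $f$ is unique because there is no clash. Only finitely many classes show a symbol. None of them can recur along a branch of the recursion, because $C\delta=C$ with $\delta$ non-empty would give a cycle. So every $u(C)$ is finite. Pairs $(x,\varepsilon)$ are equivalent only to themselves, so predicate symbols occur only at the top.

If a variable $X$ occurs at position $\beta$ of the atom at port $(v,j)$, let $X\theta=u(C)$, where $C$ is the class of $([v,j],\beta)$. By the definition of a step, this does not depend on the occurrence chosen.

By induction on subterms, $\theta$ maps the subterm at any position $\alpha$ of the atom at $(v,j)$ to $u(C')$, where $C'$ is the class of $([v,j],\alpha)$. Taking $\alpha=\varepsilon$ shows that all atoms in one place become equal. So $\theta$ is a unifier of the pattern. ∎
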